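# The sharp linear relation between input and first layer in neural networks, and the radius at which it breaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classification problem on a grid with $k$ coordinates and $n$ intensity levels is $\beta$-regular if each non-null category is a union of taxicab balls of radius at least $\beta$. For constant $\beta$, Grillo stated that a feed forward network needs $\Theta(k)$ first layer units to solve all such problems within a fixed error, and asked what happens when $\beta$ grows. We prove that the minimum number of threshold units is $(\kappa_n+o(1))k$, where $\kappa_2=1$ and $n/e\le\kappa_n\le n-1$. The constant is the same for every error in $(0,1/2)$ and for every radius up to half of the diameter minus a term of order $\sqrt{k\ln k}$. Closer to half of the diameter the relation breaks: at $t$ standard deviations below it, the minimum lies between $\exp(\Omega(t^2))$ and $\exp(O(t^2\ln t))$.

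**Keywords** Neural networks · Computational learning theory · Threshold functions

**Mathematics Subject Classification** 68T07 · 68Q32

## 1 Introduction

A basic task in the theory of artificial neural networks is to relate the size of an architecture to the problems that it can represent. The first layer has a special role, since no later layer can recover a distinction that it loses. For threshold units, this leads to questions about separating points by hyperplanes, which have been studied for memorization [1, 17] and in discrete geometry [9].

One may expect a much smaller first layer to suffice when categories are thick and some errors are allowed. Grillo [8] formalized thickness by $\beta$-regular functions on a $k$-dimensional grid. The main result of [8] is that, for constant radius $\beta$ and constant error, the first layer needs $\Theta(k)$ units. The constant in that lower bound tends to zero as $\beta$ grows, and tight bounds for a radius depending on $k$ are left as an open problem. The argument also has a gap when the error is positive. It counts categories, but once $\beta$ reaches one grid step, the balls in [8, Lemma 1] cover a vanishing part of the grid. The constant null output then approximates that function.

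This work determines the first layer size asymptotically, by a different argument. Write $\beta$ as half of the diameter minus $t$ standard deviations of the distance from a random input to a corner. For $n$ intensity levels and a fixed error in $(0,1/2)$, we prove the following.

1. If $t\ge\sqrt{6\ln k}$, then $(\kappa_n+o(1))k$ units are necessary and sufficient, where $\kappa_n$ depends only on $n$. The same number suffices for arbitrary functions, so regularity saves only $o(k)$ units.
2. If $t$ lies between a constant and $\sqrt{6\ln k}$, then $e^{t^2/7}$ units are necessary.
3. For every $t\ge2$, a first layer with $\exp(O(t^2\ln t))$ units is sufficient, in any dimension.

For small radii, including every constant one, the first statement holds for all errors in $(0,1)$. Thus it repairs and sharpens the theorem of [8]. The three statements answer the open problem, except for the factor $\ln t$ in the last exponent. We do not find the exact value of $\kappa_n$ for $n\ge3$.

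The closest work to statements 2 and 3 concerns Gaussian space. De, Nadimpalli, O'Donnell and Servedio [4] approximated any intersection of halfspaces at distance at most $t$ from the origin by an intersection whose size does not depend on the dimension. For constant error, Nadimpalli [13] reduced this size to $\exp(O(t^4))$ and proved a lower bound $\exp(\Omega(t^2))$. Our setting is discrete, and a network may combine its halfspaces arbitrarily. Our lower bound holds against all such combinations, and our upper bound uses them to reach a nearly quadratic exponent.

Section 2 gives the model and two lemmas on regular functions. Section 3 defines $\kappa_n$ and proves three lemmas on first layers. Section 4 contains the theorems, and Section 5 discusses what remains open.

## 2 A model for learning tasks with growing radius

Let $A$ be an arithmetic progression with a fixed number $n\ge2$ of terms, and let $S=A^k$ carry the uniform measure $\mu$. We rescale $A$ to have mean $0$ and variance $1$. Its step is $\Delta$ and its extreme values are $\pm a$, where $1\le a<\sqrt3$. The taxicab distance is $d_1$, the Euclidean norm is $|\cdot|$, and $B(c,\beta)=\{x\in S:d_1(x,c)\le\beta\}$ for $c\in S$. The diameter of $S$ is $2ak$, and we write
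$$\beta=ak-t\sqrt k .$$
Let $T$ be an unbounded set of categories, containing the null category $\emptyset$. The following is equivalent to [8, Definition 3].

**Definition 1** A function $f:S\to T$ is *$\beta$-regular* if the preimage of each non-null category is a union of balls of radius at least $\beta$.

Notice that a $\beta$-regular function is also regular for every smaller radius.

Implied constants may depend on $n$ and on parameters declared fixed. We use the Berry–Esseen theorem, Sauer's lemma and the standard inequalities in [2] by name. We also need four published facts, where $\bar\Phi$ is the standard Gaussian tail.

- **(F1)** [6] Let $\xi_1,\dots,\xi_k$ be independent and centered, with $|\xi_i|\le\sqrt3$ and total variance $\sigma^2\ge k/2$. Then $\Pr[\sum\xi_i\ge u\sigma]=(1+o(1))\bar\Phi(u)$ as $k\to\infty$, uniformly in the variables and in $0\le u\le k^{1/7}$.
- **(F2)** [19] Let the vectors of a finite set $\mathcal N$ have pairwise Euclidean distances at least $\theta$ and coordinates bounded by $b$ in modulus. For a uniform sign vector $\epsilon$, we have $\min\{\theta\sqrt{\ln|\mathcal N|},\theta^2/b\}=O(\mathbb E\max_{s\in\mathcal N}\langle s,\epsilon\rangle)$.
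- **(F3)** [5] A sum of $K$ independent uniform signs, with coefficients of modulus at least $\gamma$, lies in a given open interval of length $2\gamma$ with probability $O(K^{-1/2})$.
- **(F4)** [15] A multilinear polynomial $P$ of degree at most $D$, in independent uniform signs or standard Gaussians, satisfies $\|P\|_q\le(q-1)^{D/2}\|P\|_2$ for $q\ge2$. Conditioning on the values $|x_i|$ gives $\|P\|_q\le(3q)^{D/2}\|P\|_2$ on $S$.

Our hard problems adapt the random polytopes of Nazarov [14] and Kane [10]. For $s\in\{\pm1\}^k$, the ball around the corner $as$ is the halfspace
$$B_s=B(as,\beta)=\{x\in S:\langle s,x\rangle\ge t\sqrt k\}.$$

**Definition 2** Fix an integer $L\ge2$. Put $p=\bar\Phi(t)$ and $N_\ell=\lceil p^{-1}\ln(L/(L-\ell))\rceil$ for $0\le\ell<L$. Choose $N=N_{L-1}$ independent uniform sign vectors $s_1,\dots,s_N$. We set $f_L(x)=\ell$ if the first $j$ with $x\in B_{s_j}$ lies in $(N_{\ell-1},N_\ell]$, and $f_L(x)=\emptyset$ if there is no such $j$.

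The function $f_2$ is $\beta$-regular. We have $N=O(1/p)$, and $p=e^{-(1+o(1))t^2/2}$ as $t\to\infty$.

Call $x$ *typical* if $|x|^2/k$ is within $k^{-1/4}$ of $1$. By Chebyshev's inequality, a fraction $1-o(1)$ of $S$ is typical. Let $\mathcal P$ be a partition of a set $\Omega\subseteq S$. We denote by $\operatorname{acc}(f,\mathcal P)$ the largest fraction of $\Omega$ on which $f$ agrees with a function that is constant on each part.

**Lemma 1** *Let $t\to\infty$ with $t^2\le6\ln k$, and fix $\gamma\in(0,1)$. Let $\mathscr F$ be a family of partitions of $\Omega\subseteq S$, and let $\nu$ be the uniform measure on $\Omega$. Suppose that*

1. *a fraction $1-o(1)$ of $\Omega$ is typical;*
2. *$\Pr[|X-X'|^2<\gamma k]=o(1)$ uniformly over $\mathcal P\in\mathscr F$, where $X\sim\nu$ and $X'$ is uniform in the part containing $X$;*
3. *some $b>0$, which may vary with $t$, satisfies $\Pr_s[\nu(B_s)>b]=o(p)$ and $b^2\ln|\mathscr F|=o(p)$.*

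*Then $\mathbb E\max_{\mathcal P\in\mathscr F}\operatorname{acc}(f_L,\mathcal P)\le1/L+o(1)$.*

*Proof* Take typical $x,x'$ with $|x-x'|^2\ge\gamma k$. By (F1), $\Pr_s[x\in B_s]=(1+o(1))p$. Thus $f_L(x)$ takes each of its $L$ values with probability $1/L+o(1)$, and so does $f_L(x')$. Eventually $|x+x'|^2\le(4-\gamma/2)k$, so Hoeffding's inequality gives
$$\Pr_s[x,x'\in B_s]\le\exp\Big(-\frac{2t^2}{4-\gamma/2}\Big)=o(p).$$
The indicators of $x\in B_s$ and $x'\in B_s$ therefore have covariance $o(p)$. Their joint law is then within total variation $o(p)$ of the product of its marginals. Adding over the $N$ balls, the pair $(f_L(x),f_L(x'))$ is within $o(1)$ of an independent pair.

Fix $\mathcal P$. Since $X'$ also has law $\nu$, hypotheses 1 and 2 give $\Pr[f_L(X)=f_L(X')]=1/L+o(1)$. Let $q_1,\dots,q_L$ be the frequencies of the categories in the part containing $X$. We have $\max q_\ell\le1/L+(\sum q_\ell^2-1/L)^{1/2}$, and $\mathbb E\sum q_\ell^2$ is the probability just computed. Hence $\mathbb E\operatorname{acc}(f_L,\mathcal P)\le1/L+o(1)$, uniformly in $\mathcal P$.

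Now replace every ball with $\nu(B_s)>b$ by the empty set. This alters $f_L$ with probability $N\cdot o(p)=o(1)$. After the replacement, changing one $s_j$ changes each accuracy by at most $2b$. By the bounded differences inequality, each accuracy is subgaussian with variance factor $Nb^2$. So the expected maximum exceeds the maximum expectation by at most $b\sqrt{2N\ln|\mathscr F|}=o(1)$. □

Lemma 1 supplies our lower bounds. For the upper bound we must describe an arbitrary union of balls. Given a nonempty set $C\subseteq S$ of centers, let
$$F(x)=\frac{ak-d_1(x,C)}{\sqrt k},\qquad\text{so that}\qquad\bigcup_{c\in C}B(c,\beta)=\{F\ge t\}.$$
As in [4, 13], we approximate $F$ and then use anti-concentration. We combine a Sudakov net, as in [13], with hypercontractivity, as in Friedgut's junta theorem [7]. The relevant subspace comes from gradients, as in [3]. For an orthogonal projection $\Pi$ of $\mathbb R^k$, write $\Pi^\perp=I-\Pi$.

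**Lemma 2** *There is $c_0=c_0(n)\ge1$ such that the following hold.*

*(a) If $r\ge ak/2$, then $\mu\{d_1(x,C)=r\}=O((1+\mathbb EF)/\sqrt k)$.*

*(b) Let $0<\theta\le1/2$, $\mathbb EF\le1/\theta$, $k\ge c_0\theta^{-6}$ and $D=\lceil\theta^{-2}\rceil$. There are $\delta\in(0,1/2]$ with $\ln(1/\delta)=O(\theta^{-2}\ln(1/\theta))$, a multilinear polynomial $P$ of degree at most $D$, and an orthogonal projection $\Pi$, such that $\|F-P\|_2=O(\theta)$ and*
$$\|\nabla P\|_2^2\le3,\qquad\|\Pi^\perp\nabla P\|_2=O(\theta),\qquad\max_i\Pi_{ii}\le\frac1{\delta k}.\tag{1}$$

*Proof* We have $F=\max_{c\in C}\ell_c$, where $\ell_c(x)=\sum_i(a-|x_i-c_i|)/\sqrt k$. Changing one coordinate changes $F$ by at most $2a/\sqrt k$. With $\operatorname{Var}_i$ denoting variance in the $i$-th coordinate, the Efron–Stein inequality gives
$$\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}_iF\le3.\tag{2}$$

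Let $s_c\in\mathbb R^k$ equal $\pm k^{-1/2}$ where $c_i=\pm a$, and $0$ on the set $I_c$ of remaining coordinates. For $i\notin I_c$, the $i$-th term of $\ell_c$ is $s_{c,i}x_i$. For $i\in I_c$, its mean is at least a positive constant times $k^{-1/2}$, because $\mathbb E|x_i-c_i|<a$. Therefore
$$0\le\mathbb E\ell_c\le\mathbb EF,\qquad|I_c|=O(\sqrt k\,\mathbb EF).\tag{3}$$

Let $c(x)$ be a center nearest to $x$, and let $x^i$ be $x$ with its $i$-th coordinate resampled. Define
$$R_i=F(x^i)-\ell_{c(x)}(x^i),\qquad\mathcal LF(x)=\sum_i\mathbb E[F(x)-F(x^i)\mid x].$$
Then $0\le R_i\le4a/\sqrt k$. For fixed $x$ and $c=c(x)$, we have $\sum_i\mathbb E[R_i\mid x]=F(x)-\mathbb E\ell_c-\mathcal LF(x)$. As $\mathbb E\mathcal LF=0$, it follows that
$$\mathcal LF\le F,\qquad\sum_i\mathbb ER_i\le\mathbb EF.\tag{4}$$

(a) Let $\psi$ be the indicator of $d_1(x,C)<r$. By exchangeability of $x$ and $x^i$, together with (2) and (4),
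$$\frac12\sum_i\mathbb E\big[(\psi(x)-\psi(x^i))(F(x)-F(x^i))\big]=\mathbb E[\psi\,\mathcal LF]\le\|F\|_2\le\mathbb EF+\sqrt3 .$$
Every product on the left is nonnegative. If $d_1(x,C)=r$, then $x$ differs from $c(x)$ in at least $k/4$ coordinates. Resampling any of them moves $x$ one step towards $c(x)$ with probability $1/n$, and then the product is $\Delta/\sqrt k$. This proves (a).

(b) Put $W(x)=s_{c(x)}$ and $Z_i=F(x^i)-F(x)-W_i(x)(x^i_i-x_i)$. If $i\notin I_{c(x)}$ then $Z_i=R_i$, and otherwise $|Z_i|\le2a/\sqrt k$. By (3) and (4),
$$\sum_i\mathbb EZ_i^2=O(\mathbb EF/\sqrt k)=O(\theta^2).$$

Take an orthonormal basis $\chi_0,\dots,\chi_{n-1}$ of functions on $A$, with $\chi_0=1$ and $\chi_1(y)=y$. Write $F=\sum_j\chi_j(x_i)F_{ij}$, where $F_{ij}$ does not depend on $x_i$. Expanding $Z_i$ as a function of the resampled value gives
$$\sum_i\|F_{i1}-W_i\|_2^2+\sum_i\sum_{j\ge2}\|F_{ij}\|_2^2=O(\theta^2).\tag{5}$$

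Let $J_D$ be the orthogonal projection of $L^2(\mu)$ onto multilinear polynomials of degree at most $D$, and put $P=J_DF$. Expand $F$ in the product basis. The terms containing some $\chi_j$ with $j\ge2$ have squared norm $O(\theta^2)$, by (5). The terms involving more than $D$ coordinates have squared norm at most $3/D$, by (2). Thus $\|F-P\|_2=O(\theta)$. Since $\partial_iP=J_{D-1}F_{i1}$, the same two estimates give $\|\nabla P\|_2^2\le3$ and
$$\|\nabla P-J_{D-1}W\|_2=O(\theta).\tag{6}$$

By (3), $|\ell_c(x)-\langle s_c,x\rangle|=O(1/\theta)$, so $\mathbb E\max_c\langle s_c,x\rangle=O(1/\theta)$. Write $x_i=\epsilon_i|x_i|$ with independent uniform signs. Jensen's inequality in the values $|x_i|$ gives $\mathbb E\max_c\langle s_c,\epsilon\rangle=O(1/\theta)$. Let $\mathcal N$ be a maximal $\theta$-separated subset of $\{s_c:c\in C\}$. Since $\theta^2\sqrt k\ge\sqrt{c_0}/\theta$, for large $c_0$ fact (F2) yields
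$$q:=2+\ln|\mathcal N|=O(\theta^{-4}).$$

Set $\delta=\theta^4(3q)^{-D}$. Let $\Pi$ project onto the eigenvectors of $\Gamma=\mathbb E[WW^{\mathsf T}]$ with eigenvalue above $\delta$. Then $\Pi_{ii}\le\Gamma_{ii}/\delta\le1/(\delta k)$.

Finally, put $Q=\Pi^\perp J_{D-1}W$. For $s\in\mathcal N$, the polynomial $\langle Q,s\rangle=J_{D-1}\langle W,\Pi^\perp s\rangle$ has $L^2$ norm at most $\sqrt\delta$. The field $Q$ is an orthogonal projection of $W$, and $W$ is always within $\theta$ of $\mathcal N$. Hence (F4) gives
$$\|Q\|_2^2=\mathbb E\langle Q,W\rangle\le\theta\|Q\|_2+\mathbb E\max_{s\in\mathcal N}|\langle Q,s\rangle|\le\theta\|Q\|_2+|\mathcal N|^{1/q}(3q)^{D/2}\sqrt\delta .$$
The last term is at most $e\theta^2$. So $\|Q\|_2\le3\theta$, and (6) completes (1). □

## 3 Considerations about the first layer

A *threshold unit* outputs $th(\langle w,x\rangle-b)$, where $th$ is the indicator of $[0,\infty)$. A *layer* is a tuple $h=(h_1,\dots,h_m)$ of such units, and its *cells* are the nonempty fibers of $h$ in $S$. Since $S$ is finite, we may assume that no weight is zero and that no input lies on a defining hyperplane.

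A feed forward network with first layer $h$ computes a function $\varphi\circ h$. Conversely, every $\varphi$ is computed by two more threshold layers, with one unit per cell and then one unit per category. Following [8], the size of the first layer is called the *base*.

**Definition 3** The *minimum base* $M(k,\beta,\varepsilon)$ is the least $m$ with the following property. For every $\beta$-regular $f$, there are a layer $h$ with at most $m$ units and a function $\varphi$ such that $\mu\{\varphi\circ h\ne f\}\le\varepsilon$.

Thresholding each coordinate at all levels gives $M\le(n-1)k$ [8].

Let $\mathcal E_k(m)$ be the largest Shannon entropy $H(h(x))$, in nats, of a layer with $m$ units when $x\sim\mu$. Placing two layers on disjoint coordinates shows that $\mathcal E_k(\lfloor\alpha k\rfloor)$ is superadditive in $k$. By Fekete's lemma, we may define
$$\mathcal E(\alpha)=\lim_k\frac{\mathcal E_k(\lfloor\alpha k\rfloor)}k=\sup_k\frac{\mathcal E_k(\lfloor\alpha k\rfloor)}k .$$
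This function is nondecreasing and at most $\ln n$.

**Definition 4** We put $\kappa_n=\inf\{\alpha>0:\mathcal E(\alpha)=\ln n\}$.

A layer has at most $2^m$ cells. If $m\ge k$, it has at most $\sum_{i\le k}\binom mi\le(em/k)^k$ cells. Since $\mathcal E(n-1)=\ln n$, we obtain
$$\max\{\log_2n,\ n/e\}\le\kappa_n\le n-1.\tag{7}$$

Below $\kappa_n$, the definition only says that cells are large on average. The next lemma shows that almost every input lies in a large cell. It splits weights into a head and a tail, as in [18], and uses Marton's sequential coupling [11].

**Lemma 3** *Fix $0<\alpha<\kappa_n$ and put $\zeta=(\ln n-\mathcal E(\alpha))/2>0$. Uniformly over layers with $\lfloor\alpha k\rfloor$ units, the cells with at most $e^{\zeta k}$ points have total measure $o(1)$.*

*Proof* Suppose that for a fixed $\rho>0$ and infinitely many $k$, some layer $h$ with $m=\lfloor\alpha k\rfloor$ units has such cells of total measure at least $\rho$. Let $X$ be uniform on their union. Its density with respect to $\mu$ is at most $1/\rho$, and
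$$H(h(X))\ge H(X)-\zeta k\ge(\mathcal E(\alpha)+\zeta)k-\ln(1/\rho).\tag{8}$$
We will reproduce most of this entropy from a uniform input. Fix a small $\gamma>0$ and put $K=\lceil\gamma^{-2}\rceil$.

*Margins.* Write $h_j=th(\langle w_j,x\rangle-b_j)$. Let $I_j$ index the $K$ weights of largest modulus. Split $w_j=v_j+u_j$, with $v_j$ supported on $I_j$ and $u_j$ outside it, and scale the unit so that $|u_j|=1$. For some $c_1=c_1(n)$,
$$\mu\{|\langle w_j,x\rangle-b_j|\le\gamma\}\le c_1\gamma.\tag{9}$$
Indeed, suppose first that all weights in $I_j$ have modulus at least $\gamma$. Except with probability $O(1/K)$, at least $K/2$ indices $i\in I_j$ have $|x_i|\ge\Delta/2$. Conditioning on everything except their signs, (F3) gives (9). In the other case all entries of $u_j$ have modulus below $\gamma$, and the Berry–Esseen theorem for $\langle u_j,x\rangle$ gives (9).

*A short summary of $X$.* The matrix $\Sigma=m^{-1}\sum_ju_ju_j^{\mathsf T}$ has trace $1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $z_i$. Let $\pi_i$ be the fraction of the sets $I_j$ containing $i$, and order the coordinates so that $\pi_1\ge\pi_2\ge\cdots$. Since $\sum_i(\lambda_i+\pi_i)=K+1$ and the harmonic series diverges, some $1\le r\le\sqrt k$ satisfies
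$$r(\lambda_r+\pi_r)=o(1).\tag{10}$$
Let $\Pi$ project onto the span of $z_1,\dots,z_r$. Obtain $\hat X$ from $\Pi X$ by rounding its coordinates in this basis to multiples of $\gamma^2$. Put $Y=(\hat X,X_1,\dots,X_r)$. Each $\langle z_i,X\rangle$ has second moment at most $1/\rho$, so its rounding has bounded entropy. Thus $H(Y)=O(r)$.

*Coupling.* Given $Y$, generate pairs $(X_i,X_i')$ in order. The value $X_i$ follows its conditional law given $Y,X_1,\dots,X_{i-1}$, the value $X_i'$ is uniform, and the two are maximally coupled. Then $X'\sim\mu$ is independent of $Y$. Let $p_i$ be the probability of $X_i\ne X_i'$ given $Y$ and the earlier pairs. Pinsker's inequality and the chain rule give
$$\mathbb E\sum_ip_i^2\le\tfrac12\big(k\ln n-H(X\mid Y)\big)=O(r).$$
By Cauchy–Schwarz and (10),
$$\sum_{i>r}\pi_i\,\mathbb Ep_i=O(\sqrt{r\pi_r})=o(1).\tag{11}$$

Write $X-X'=U+U'$, where $U_i$ is the mean of $X_i-X_i'$ given $Y$ and the earlier pairs. Then $|U_i|\le2ap_i$, and the $U_i'$ are martingale differences with second moments at most $12\,\mathbb Ep_i$. The matrix $\Sigma'=\Pi^\perp\Sigma\Pi^\perp$ has norm at most $\lambda_r$, and $\sum_i(\Sigma'_{ii})^2\le\lambda_r$. Therefore
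$$\mathbb E\langle X-X',\Sigma'(X-X')\rangle\le2\lambda_r\mathbb E|U|^2+24\sum_i\Sigma'_{ii}\,\mathbb Ep_i=O\big(r\lambda_r+\sqrt{r\lambda_r}\big)=o(1).\tag{12}$$

*A new layer.* For each value of $Y$, define threshold units in a variable $x\in S$ by
$$h_j'(x)=th\big(\langle v_j,(X_1,\dots,X_r,x_{r+1},\dots,x_k)\rangle+\langle u_j,\hat X+\Pi^\perp x\rangle-b_j\big).$$
Choose $j$ uniformly. If $h_j'(X')\ne h_j(X)$, then one of three events occurs.

- We have $|\langle w_j,X\rangle-b_j|\le\gamma$. By (9), this has probability at most $c_1\gamma/\rho$.
- The vectors $X,X'$ differ at some $i\in I_j$ with $i>r$. By (11), this has probability $o(1)$.
- We have $|\langle u_j,\Pi X-\hat X+\Pi^\perp(X-X')\rangle|\ge\gamma$. Since $\Sigma$ commutes with $\Pi$ and has trace $1$, (12) bounds the mean square of this inner product by $\gamma^4+o(1)$. So the event has probability at most $\gamma^2+o(1)$.

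The average probability of disagreement is thus at most $q=c_1\gamma/\rho+\gamma^2+o(1)$, which we may assume is below $1/2$. The pattern of disagreements has entropy at most $mH_2(q)$, where $H_2$ is the binary entropy. Consequently
$$H(h(X))\le H(Y)+H(h'(X')\mid Y)+mH_2(q)\le o(k)+\mathcal E(\alpha)k+\alpha kH_2(q).$$
For small $\gamma$ this contradicts (8). □

Above $\kappa_n$, a few random hyperplanes complete the separation. Such hyperplanes are used for a similar purpose in [17].

**Lemma 4** *Fix $\alpha>\kappa_n$. There are layers with at most $\alpha k$ units for which a fraction $1-o(1)$ of the inputs are alone in their cells.*

*Proof* Take $\eta>0$ with $\alpha-\eta>\kappa_n$. Some layer with $\lfloor(\alpha-\eta)k\rfloor$ units has entropy $k\ln n-o(k)$. By Markov's inequality, a fraction $1-o(1)$ of the inputs lie in cells of size $e^{o(k)}$. Fix such an input $x$.

Add $\lfloor\eta k\rfloor$ units $th(\langle g,x\rangle+g_0\sqrt k)$ with independent standard Gaussian coefficients. If $x'$ differs from $x$ in $j$ coordinates, the angle between $(x,\sqrt k)$ and $(x',\sqrt k)$ has sine at least $|x-x'|/(4\sqrt k)\ge\Delta\sqrt{j/k}/4$. Each new unit separates them with probability equal to this angle divided by $\pi$. So they stay together with probability at most $e^{-c_2\sqrt{jk}}$, for a constant $c_2>0$.

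There are at most $(enk/j)^j$ such points $x'$. For a small constant $\gamma$ and $j\le\gamma k$, this is at most $e^{c_2\sqrt{jk}/2}$. For $j>\gamma k$, we count only points in the original cell. Thus $x$ fails to be alone with probability at most $ke^{-c_2\sqrt k/2}+e^{o(k)-c_2\sqrt\gamma\,k}=o(1)$. Averaging over $x$ proves the lemma. □

The last lemma converts the polynomial of Lemma 2 into a layer. It uses Lindeberg's replacement method, as in [12].

**Lemma 5** *Let $0<\theta,\delta\le1/2$. Suppose that a multilinear $P$ of degree at most $D$ and an orthogonal projection $\Pi$ satisfy (1). Put $K=9^D\theta^{-7}\delta^{-2}$. If $k\ge K^2$, there are a layer $h$ with $O(K)$ units and a real function $\varphi$ such that $\|P-\varphi\circ h\|_2=O(\theta)$.*

*Proof* We may assume $\mathbb EP=0$, so $\|P\|_2^2\le3$. Second moments of multilinear polynomials are the same under all product measures with means $0$ and variances $1$. We first work under the standard Gaussian measure, and $g$ denotes a standard Gaussian vector.

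Put $G_0(y)=\mathbb E_gP(\Pi y+\Pi^\perp g)$. The Gaussian Poincaré inequality in the range of $\Pi^\perp$ gives $\|P-G_0\|_2=O(\theta)$. By Jensen's inequality and (F4), $\|\nabla G_0\|_2^2\le3$ and $\mathbb EG_0^4\le9^{D+1}$. Let $G_1$ be $G_0$ clipped to $[-R,R]$, where $R=3^D/\theta$. Then $\|G_0-G_1\|_2^2\le\mathbb EG_0^4/R^2\le9\theta^2$. Now put
$$G(y)=\mathbb E_g\,G_1\big(e^{-\theta^2}y+(1-e^{-2\theta^2})^{1/2}g\big).$$
The Hermite expansion gives $\|G-G_1\|_2^2\le\theta^2\|\nabla G_1\|_2^2\le3\theta^2$. Hence $\|P-G\|_2=O(\theta)$ in Gaussian space.

The function $G$ depends only on $\Pi y$. Differentiating the Gaussian kernel shows that its derivatives of order $j\le3$ along unit vectors are $O(R\theta^{-j})$. By (1), $|\partial_i^jG|=O(R\omega^j)$, where $\omega=(\theta^2\delta k)^{-1/2}\in[k^{-1/2},1]$.

Replace the Gaussian coordinates by grid coordinates, one at a time. This preserves $\mathbb EP^2$. For $\Psi=G^2-2PG$, we have
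$$|\partial_i^3\Psi|=O\big(R^2\omega^3+R\omega^3|P|+R\omega^2|\partial_iP|\big).$$
The polynomial $P$ is affine in coordinate $i$. The two laws of that coordinate share their first two moments and have bounded fourth moments. By Taylor's formula, the $i$-th replacement changes $\mathbb E\Psi$ by $O(R^2\omega^3+R\omega^2\|\partial_iP\|_2)$. Since $\sum_i\|\partial_iP\|_2\le\sqrt{3k}$ and $k\ge K^2$, the total change is $O(kR^2\omega^3)=O(\theta^2)$. Thus $\|P-G\|_2=O(\theta)$ also on $S$.

The rank of $\Pi$ is at most $1/\delta$. Along each vector of an orthonormal basis of its range, place thresholds with spacing $\theta^2\sqrt\delta/R$ covering $[-\Lambda,\Lambda]$, where $\Lambda=R/(\theta\sqrt\delta)$. This uses $O(R^2\theta^{-3}\delta^{-2})=O(K)$ units. Let $\varphi$ return the value of $G$ at one point of each cell. As $G$ is $O(R/\theta)$-Lipschitz, $|G-\varphi\circ h|=O(\theta)$ when $|\Pi x|<\Lambda$. The other inputs have measure at most $\theta^2/R^2$, and there the difference is at most $2R$. □

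## 4 Results

In this section $\varepsilon$ is fixed, and $\beta=ak-t\sqrt k\ge0$ may depend on $k$. We begin with the sharp linear relation.

**Theorem 1** *Suppose that either*

*(a) $0<\varepsilon<1/2$ and $\beta\le ak-\sqrt{6k\ln k}$, or*

*(b) $0<\varepsilon<1$ and $\beta=o(\sqrt{k/\ln k})$.*

*If $k\to\infty$, then*
$$M(k,\beta,\varepsilon)=(\kappa_n+o(1))\,k .$$
*In case (a), a single non-null category suffices for the lower bound.*

*Proof* The layer of Lemma 4 approximates every function within error $o(1)$. This gives the upper bound.

For the lower bound, fix $0<\alpha<\kappa_n$. We apply Lemma 1 with the parameter $t_*=\sqrt{6\ln k}$ in place of $t$. Take $\Omega=S$, and let $\mathscr F$ consist of the partitions defined by $\lfloor\alpha k\rfloor$ units.

Hypothesis 1 holds. Points within squared distance $\gamma k$ of a given point differ from it in at most $\gamma k/\Delta^2$ coordinates. For small $\gamma$ there are at most $e^{\zeta k/2}$ of them, so Lemma 3 gives hypothesis 2.

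By Sauer's lemma, $S$ has at most $(n^k+1)^{k+1}$ threshold functions, so $\ln|\mathscr F|=O(k^3)$. By (F1), every $B_s$ has measure at most $b=2p$. As $p\le e^{-t_*^2/2}/t_*=o(k^{-3})$, hypothesis 3 holds. Therefore some realization of $f_L$ has accuracy at most $1/L+o(1)$ for all these layers.

In case (a), take $L=2$. The function $f_2$ is $\beta$-regular, so $M>\alpha k$ for large $k$.

In case (b), take $L$ with $1/L<1-\varepsilon$. Call $x$ *stable* if $|\langle s_j,x\rangle-t_*\sqrt k|>\beta$ for all $j$. Since $t_*\beta/\sqrt k\to0$, fact (F1) shows that the unstable inputs have measure $N\cdot o(p)=o(1)$. The function $f_L$ is constant on $B(x,\beta)$ for each stable $x$. Keep its values on these balls and assign $\emptyset$ elsewhere. The resulting function is $\beta$-regular and differs from $f_L$ on measure $o(1)$. Again $M>\alpha k$ for large $k$. □

For example, take binary inputs and measure the radius in Hamming distance. By (7), $\kappa_2=1$. So a union of balls of radius $k/2-\sqrt{1.5\,k\ln k}$ can require $(1-o(1))k$ units, even to classify 51% of the inputs correctly.

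For larger radii there are too few balls for a union bound over all layers. We first reduce the dimension by flipping blocks of coordinates, a device used by Peres [16].

**Theorem 2** *Let $0<\varepsilon<1/2$. There is $t_0=t_0(n,\varepsilon)$ such that $t_0\le t\le\sqrt{6\ln k}$ implies*
$$M(k,\beta,\varepsilon)>e^{t^2/7}.$$

*Proof* Let $t\to\infty$ with $k\ge e^{t^2/6}$. Put $m=\lfloor e^{t^2/7}\rfloor$ and $d=2m\le2k^{6/7}$. Divide the coordinates into $d$ blocks whose sizes differ by at most one. Changing the signs of whole blocks partitions $S$ into orbits. Call an orbit *good* if its points are typical and each block has squared norm in $[k/(2d),2k/d]$. By Hoeffding's inequality, good orbits cover measure $1-o(1)$.

Fix a good orbit $\Omega$ and a point $z\in\Omega$. The block signs identify $\Omega$ with $\{\pm1\}^d$, and a threshold unit restricts to a threshold function of these signs. By Sauer's lemma, the family $\mathscr F$ of partitions defined by $m$ units has $\ln|\mathscr F|=O(d^3)$. We check the hypotheses of Lemma 1, of which the first is immediate.

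Two points of $\Omega$ at squared distance below $k/10$ differ in fewer than $d/20$ blocks. Each point has at most $2^{0.29d}$ such neighbors, including itself. A partition has at most $2^m$ parts, so
$$\Pr[|X-X'|^2<k/10]\le2^m\,2^{0.29d}/2^d=o(1).$$

For a random $s$, let $w_j$ be the sum of $s_iz_i$ over block $j$. These sums are independent and subgaussian with variance factor at most $2k/d$, and $\mathbb E|w|^2=(1+o(1))k$. Bernstein's inequality gives
$$\Pr[|w|^2>1.05k]\le e^{-\Omega(d)}=o(p).$$
When $|w|^2\le1.05k$, Hoeffding's inequality in the block signs gives $\nu(B_s)\le b:=e^{-t^2/2.1}$. Finally, $b^2\ln|\mathscr F|=O(e^{-11t^2/21})=o(p)$.

All these estimates are uniform over good orbits. So the expected best accuracy for $f_2$ on each of them is at most $1/2+o(1)$. The best accuracy on $S$ is at most the weighted average of the best accuracies on the orbits. Hence some realization of $f_2$ cannot be approximated within error $\varepsilon$ using $m$ units. □

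The following upper bound does not depend on the input dimension.

**Theorem 3** *Let $0<\varepsilon<1$. There is $c_3=c_3(n,\varepsilon)$ such that, for all $k$ and $t\ge2$,*
$$M(k,\beta,\varepsilon)\le\exp(c_3t^2\ln t).$$

*Proof* Put $\theta=\eta^3/t$, where $\eta=\eta(n,\varepsilon)>0$ is small. Since $M\le(n-1)k$, we may assume $k\ge\exp(c_4t^2\ln t)$, with $c_4$ large in terms of $n,\varepsilon,\eta$. Then the conditions on $k$ in Lemmas 2 and 5 hold.

The distance $d_1$ is the path distance of the grid. So every ball of radius at least $\beta$ is a union of balls of radius $\beta$. Also, disjoint balls of radius $\beta$ have centers at distance more than $2\beta-2\Delta>4ak/3$. The pairwise distances of any three points add up to at most $4ak$. Therefore a $\beta$-regular function has at most two non-null categories. Each has the form $\{F\ge t\}$, and it suffices to approximate each within error $\varepsilon/2$.

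If $\mu\{F<t\}\le\varepsilon/2$, a constant suffices. Otherwise, (2) and Chebyshev's inequality give $\mathbb EF\le t+\sqrt{6/\varepsilon}\le1/\theta$. Lemmas 2(b) and 5 provide a layer $h$ with $\exp(O(\theta^{-2}\ln(1/\theta)))$ units and a function $\varphi$ such that $\|F-\varphi\circ h\|_2=O(\theta)$.

The sets $\{F\ge t\}$ and $\{\varphi\circ h\ge t\}$ can differ only where
$$|F-t|\le\eta^2/t\qquad\text{or}\qquad|F-\varphi\circ h|\ge\eta^2/t .$$
The possible values of $F$ are spaced by $\Delta/\sqrt k$. By Lemma 2(a), the first event has measure $O(\eta^2+t/\sqrt k)$. By Markov's inequality, the second has measure $O(\theta^2t^2/\eta^4)=O(\eta^2)$. These implied constants depend only on $n$ and $\varepsilon$. Choosing $\eta$ small and then $c_4$ large makes the total at most $\varepsilon/2$. □

We finally consider the other activations of [8]. On a device with finite precision, such an activation becomes a non-constant monotone function $\mathbf a$ with at most $V$ values. Define $M_{\mathbf a}$ as in Definition 3, with $\mathbf a$ in place of $th$.

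**Theorem 4** *We have $M/(V-1)\le M_{\mathbf a}\le M$. Thus Theorems 1–3 hold for $\mathbf a$, with the lower bounds divided by $V-1$.*

*Proof* The function $\mathbf a$ has at most $V-1$ nontrivial superlevel sets, and each is a half-line. So on the finite set $S$, the output of one unit is determined by $V-1$ threshold units. Conversely, $\mathbf a$ is constant near $-\infty$ and near $+\infty$, with different values. After multiplying the weights and bias of a threshold unit by a large number, $\mathbf a$ induces the same partition of $S$ as $th$. □

## 5 Conclusions

For errors in $(0,1/2)$, the number of first layer units per input coordinate has a limit $\kappa_n$. Neither a larger error nor a radius as large as 49% of the diameter lowers it. An unbounded number of categories, assumed in [8], is not needed: one category and its complement already force the full base.

The linear relation breaks only close to half of the diameter. It holds for $t\ge\sqrt{6\ln k}$, while Theorem 3 gives $M=k^{o(1)}$ for $t=o(\sqrt{\ln k/\ln\ln k})$. Moreover, Theorems 1–3 and monotonicity in $\beta$ show that the minimum base stays bounded exactly when $t$ is bounded above.

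The following questions remain open.

- What is $\kappa_n$ for $n\ge3$? The bounds (7) determine it within a factor $e$.
- Can the factor $\ln t$ be removed from Theorem 3? This would locate the break at $t=\Theta(\sqrt{\ln k})$.
- How does the minimum base depend on $\beta$ when no error is allowed?

## References

1. Baum, E.B.: On the capabilities of multilayer perceptrons. J. Complexity **4**, 193–215 (1988)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
3. De, A., Mossel, E., Neeman, J.: Is your function low-dimensional? arXiv:1806.10057 (2018)
4. De, A., Nadimpalli, S., O'Donnell, R., Servedio, R.A.: Sparsifying suprema of Gaussian processes. arXiv:2411.14664 (2024)
5. Erdős, P.: On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. **51**, 898–902 (1945)
6. Feller, W.: Generalization of a probability limit theorem of Cramér. Trans. Amer. Math. Soc. **54**, 361–372 (1943)
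7. Friedgut, E.: Boolean functions with low average sensitivity depend on few coordinates. Combinatorica **18**, 27–35 (1998)
8. Grillo, S.A.: A linear relation between input and first layer in neural networks. Ann. Math. Artif. Intell. **87**, 361–372 (2019)
9. Har-Peled, S., Jones, M.: On separating points by lines. arXiv:1706.02004 (2017)
10. Kane, D.M.: The average sensitivity of an intersection of half spaces. In: Proceedings of STOC (2014)
11. Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory **32**, 445–446 (1986)
12. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: invariance and optimality. Ann. Math. **171**, 295–341 (2010)
13. Nadimpalli, S.: Optimal sparsification of Gaussian processes. arXiv:2606.19763 (2026)
14. Nazarov, F.: On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, pp. 169–187. Springer (2003)
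15. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
16. Peres, Y.: Noise stability of weighted majority. arXiv:math/0412377 (2004)
17. Rajput, S., Sreenivasan, K., Papailiopoulos, D., Karbasi, A.: An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724 (2021)
18. Servedio, R.A.: Every linear threshold function has a low-weight approximator. Comput. Complexity **16**, 180–209 (2007)
19. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes, 2nd edn., Chapter 6 (Sudakov minoration for Bernoulli processes). Springer (2021)
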